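# A SQUARE-ROOT LIMIT FOR MODELS BUILT FROM NETWORKS WITH GAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jewell showed that a capacitated linear program with two equations can be written as a network with gains. He expected difficulty with more general programs, because a branch has just two ends. This paper measures that difficulty for packing programs in $k$ variables.

A *network model* is a fixed network, with arbitrary capacities and gains of either sign, in which each variable of the program is a nonnegative combination of branch flows. The branches used in these combinations are *priced*. The *gap* is the factor by which the model may overestimate the optimum of a nonnegative objective. We prove that, for large $k$, there is a program with $k^6$ constraints and coefficients 0 or 1 for which every model with $N$ priced branches has gap

$$\Omega\!\left(\frac{\sqrt k}{\log k\,\log^3(k+N)}\right),$$

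however many unpriced branches it has. Every packing program has a model with $k$ priced branches and gap $2\sqrt k$. Thus the bound is sharp up to logarithms when polynomially many priced branches are allowed. The proof has three steps.

1. Solve the dual of the network once for each constraint of the program, using that constraint as the objective.
2. At each node, combine the resulting potentials by one monotone, homogeneous rule.
3. Show that the combined potentials bound an objective on which the program has a large optimum.

---

A SPECIAL-PURPOSE algorithm is useful to the extent that problems can be put into the form it requires. Jewell's networks with gains [9] greatly enlarged the range of flow methods, and his paper ends by pointing to the limits of that range. The limits are not evident from the constraint matrix. A modeller may add nodes and branches, choose very large, very small or negative gains, measure a variable at many places in the network, and accept an approximate answer.

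We allow all of these devices. For packing programs they achieve a factor of about $\sqrt k$ in the worst case, and no better, unless the objective is spread over superpolynomially many branches. On the hard programs, a model that keeps only the upper bound on each separate variable is already optimal up to logarithmic factors.

## NETWORK MODELS

A *packing polytope* is a set $P=\{x\in\mathbb R^k: x\ge0,\ Wx\le\mathbf 1\}$, where $W$ is nonnegative and has no zero column. Write $h_P(c)$ for the maximum of $c\cdot x$ over $P$, and $\mathbf 1_B$ for the indicator vector of a set $B$. Logarithms are to base 2, and $k\ge2$.

A *network with gains* has finitely many nodes $u$ and branches $e$. Its flows satisfy

$$\sum_{e\text{ leaving }u}X_e-\sum_{e\text{ entering }u}K_eX_e=Q_u,\qquad 0\le X_e\le M_e. \tag{1}$$

The gains $K_e$ and supplies $Q_u$ are real numbers, and capacities may be infinite. Loops and parallel branches are allowed, and any node equation may be replaced by an inequality. The variables of the program are recovered by a *read-out*

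$$x_i=\sum_e\lambda_{ie}X_e,\qquad \lambda_{ie}\ge0. \tag{2}$$

An objective $c$ then gives branch $e$ the unit return $\sum_i c_i\lambda_{ie}$. Nothing else in the network depends on $c$. A branch is *priced* if some $\lambda_{ie}$ is positive.

Let $R$ be the set of vectors $x$ obtained from (1) and (2). We call the network a *model of $P$ with gap $G$* if

$$h_P(c)\le h_R(c)\le G\,h_P(c)\qquad\text{for all }c\ge0. \tag{3}$$

This holds, for instance, when $P\subseteq R\subseteq GP$. A model is *direct* if each $x_i$ is the flow in one branch. A direct model has at most $k$ priced branches, but may be of any size.

It will be convenient to use a standard form. Give each node inequality a slack variable. For each finite capacity, add a variable $X'_e\ge0$ and the equation $X_e+X'_e=M_e$, and substitute $M_e-X'_e$ for $X_e$ at the head of $e$. The read-out is unchanged, and $h_R(c)$ becomes the common value of the following problems.

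*Primal problem*

$$\text{Maximize }\sum_{i,e}c_i\lambda_{ie}X_e\quad\text{subject to}\quad HX=Q,\quad X\ge0. \tag{4}$$

*Dual problem*

$$\text{Minimize }Q\cdot V\quad\text{subject to}\quad (H^TV)_e\ge\sum_ic_i\lambda_{ie}\quad\text{for all }e. \tag{5}$$

Each column of $H$ has at most two nonzero entries. The lower bound uses no other property of the network.

## THE BEST POSSIBLE GAP

**THEOREM 1.** *There is an absolute constant $c_1>0$ with the following property. For every sufficiently large $k$ and every positive integer $r$, there is a packing polytope with $k$ variables, at most $k^6$ constraints, coefficients 0 or 1, and at most $r$ variables in each constraint, for which every model with $N$ priced branches has gap*

$$G\ \ge\ c_1\,\frac{\min(r,\sqrt k)}{\log k\,\log^3(k+N)}.$$

**THEOREM 2.** *Every packing polytope with $k$ variables has*

(a) *a direct model with $k$ branches and gap $r$, if no constraint has more than $r$ variables;*

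(b) *a direct model with $k^2+k$ branches and gap $2\sqrt k$;*

(c) *for each integer $1\le s\le k$, a model with at most $k^{2s}$ branches and gap $\sqrt{6k/s}$.*

In the worst case, therefore, the best gap of a direct model of unrestricted size is $\min(r,\sqrt k)$, up to a factor $O(\log^4k)$.

The theorems also bound the cost of improving on the square root. For fixed $0<\varepsilon<1/2$, a gap of $k^{1/2-\varepsilon}$ can require $\exp\big(\Omega((k^\varepsilon/\log k)^{1/3})\big)$ priced branches. It can always be attained with $\exp\big(O(k^{2\varepsilon}\log k)\big)$ branches.

Theorem 1 is the contribution of this paper. Theorem 2 adapts known constructions, and is included to show that Theorem 1 is nearly sharp.

## EARLIER TECHNIQUES

The closest earlier work is that of Fiorini and Pashkovich [6]. They proved exponential size bounds for exact flow formulations of the matching and travelling salesman polytopes, in networks without capacities or gains. They asked for lower bounds in the capacitated case. Theorem 1 concerns different polytopes, but it allows capacities, gains and a polynomial error, and it counts only priced branches.

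Lower bounds for general linear formulations, such as those of Braverman and Moitra [3], cannot give the theorem, because our polytope already has polynomially many constraints. Bounds on the length of approximate descriptions, such as those of Badanidiyuru et al. [1], do not apply for the same reason.

One special case follows from known results. If the variables are free external inputs at $k$ nodes, then the optimal value is submodular in nonnegative objectives, as shown by Fujishige, Makino, Takabatake and Kashiwabara [7]. A maximum of additive functions can be a factor $\Omega(\sqrt k)$ from every submodular function (see [1]). The usual example is the largest of the sums over $\sqrt k$ disjoint groups. That example, however, has an exact direct model, consisting of $\sqrt k$ disjoint paths that share one unit of flow. Submodularity thus gives no bound when variables may be flows inside the network.

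We combine several dual solutions by applying the same operation at every node. Such operations are the standard tool for proving that a function cannot be expressed with auxiliary variables. Živný, Cohen and Jeavons [15] used them to show that some submodular functions are not expressible by cuts. For positive gains, closure of the dual under maximum and minimum was studied by Felsner and Knauer [5]. The main work here is to construct an operation that forces a polynomial gap and works wherever the priced branches lie.

The construction uses four known devices:

- records in a random order, as in Cohen's least-element lists [4];
- an alternation between two points, after Thorup and Zwick [14];
- McShane's extension formula [13];
- Lovász's extension of a set function [12].

## THE COMBINING RULE

Let $k$ be large, and put

$$a=\tfrac16\min(r,\sqrt k),\qquad p=a/k,\qquad m=k^6,\qquad b=\lceil8\log k\rceil .$$

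If $a<b$, Theorem 1 holds for the unit cube, because $G\ge1$. We therefore assume $a\ge b$.

Choose sets $A_1,\dots,A_m\subseteq\{1,\dots,k\}$ by including each element in each set independently with probability $p$. Fix an outcome with the properties in Lemma 1 of Appendix B. The hard polytope is

$$P=\Big\{x\ge0:\ \sum_{i\in A_j}x_i\le1\quad(j=1,\dots,m)\Big\}. \tag{6}$$

Let $D_i=\{j:i\in A_j\}$ be the set of constraints containing variable $i$. On $\mathbb R^m$ we use the norm

$$\|y\|=\frac1m\sum_j|y_j|.$$

From now on, $B$ is a further random subset of $\{1,\dots,k\}$, containing each element independently with probability $p$.

**PROPOSITION.** *There are absolute constants $c_0>0$ and $C\ge1$ with the following property. Let $n\ge1$ marked pairs $(z,i)$ be given, with $z\in\mathbb R^m$ and $1\le i\le k$. Put $L=\log(k+n)$, and suppose $pL^3\le c_0$. Then there are functions $\Phi_B:\mathbb R^m\to\mathbb R$, one for each $B$, such that:*

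(i) *$\Phi_B$ is nondecreasing in each coordinate, and $\Phi_B(ty)=t\,\Phi_B(y)$ for every real $t$;*

(ii) *for all $y,y'$, we have $\mathbb E\,|\Phi_B(y)-\Phi_B(y')|\le CL^3\|y-y'\|$;*

(iii) *with probability at least $63/64$, every marked pair with $i\in B$ satisfies*

$$\Phi_B\big(z+\tfrac12\mathbf 1_{D_i}\big)-\Phi_B\big(z-\tfrac12\mathbf 1_{D_i}\big)\ge1 .$$

Property (i) lets the rule pass through a branch of any gain. The ordinary average satisfies (i) and (ii), but its increment in (iii) is only about $p$. The sum, over $i\in B$, of the averages on $D_i$ satisfies (i) and (iii), but has a constant of order $a$ in (ii).

To obtain both properties, we subtract a slowly varying baseline from $y$, so that only a small fraction of the coordinates remain positive. These coordinates can cover a substantial part of at most $1/p$ of the sets $D_i$. On average, at most one of the corresponding variables belongs to $B$. Appendix A gives the construction, and Appendix B proves the Proposition.

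## THE LOWER BOUND FOR NETWORKS WITH GAINS

We now prove Theorem 1. Take a model of (6), in the form (4), with gap $G$ and $N$ priced branches.

### Step 1. Solve the dual for each constraint

Let $V^j$ be an optimal solution of (5) for $c=\mathbf 1_{A_j}$. By (3) and (6),

$$Q\cdot V^j=h_R(\mathbf 1_{A_j})\le G. \tag{7}$$

For each row $u$ of $H$, collect the potentials into a vector $Y_u=(V_u^1,\dots,V_u^m)$.

For a column $e$, write $(H^TV)_e=\kappa V_u-\kappa'V_v$, where either coefficient may be zero. Put $y_e^+=\kappa Y_u$ and $y_e^-=\kappa'Y_v$. The $m$ dual constraints for this column say that

$$y_e^+\ \ge\ y_e^-+\sum_i\lambda_{ie}\mathbf 1_{D_i}. \tag{8}$$

### Step 2. Mark the priced branches

For $0\le i\le k$, put

$$y_e^{(i)}=y_e^-+\sum_{i'\le i}\lambda_{i'e}\mathbf 1_{D_{i'}}.$$

Whenever $\lambda_{ie}>0$, mark the pair $(z,i)$ determined by

$$y_e^{(i-1)}=\lambda_{ie}\big(z-\tfrac12\mathbf 1_{D_i}\big),\qquad y_e^{(i)}=\lambda_{ie}\big(z+\tfrac12\mathbf 1_{D_i}\big). \tag{9}$$

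The number $n$ of marked pairs is between 1 and $kN$, so $L=O(\log(k+N))$. It suffices to prove

$$G\ge \frac{a}{4CbL^3}. \tag{10}$$

If $pL^3>c_0$, then $a/(bL^3)<ap/(c_0b)\le1$ for large $k$, and (10) is trivial. Otherwise, apply the Proposition.

### Step 3. Combine the potentials

Set $V_u^B=\Phi_B(Y_u)$. By (i) and (8),

$$(H^TV^B)_e=\Phi_B(y_e^+)-\Phi_B(y_e^-)\ \ge\ \sum_{i=1}^k\Big[\Phi_B(y_e^{(i)})-\Phi_B(y_e^{(i-1)})\Big]. \tag{11}$$

Every term on the right is nonnegative. When the event in (iii) occurs, (9) shows that the term for $i\in B$ is at least $\lambda_{ie}$. In that event $V^B$ is feasible in (5) for $c=\mathbf 1_B$, and hence

$$h_P(\mathbf 1_B)\le h_R(\mathbf 1_B)\le Q\cdot V^B. \tag{12}$$

### Step 4. Bound the new dual value

Fix any feasible solution $X^0$ of (4). For every $V$ we have $Q\cdot V=\sum_eX_e^0(H^TV)_e$. In particular, (11) gives $Q\cdot V^B\ge0$ for every $B$.

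Since $y_e^+-y_e^-$ is nonnegative, its norm is the average of its coordinates. Therefore (ii) and (7) give

$$\mathbb E\,[Q\cdot V^B]\le CL^3\sum_eX^0_e\,\|y_e^+-y_e^-\|=\frac{CL^3}{m}\sum_jQ\cdot V^j\le CL^3G.$$

By Markov's inequality, $Q\cdot V^B\le2CL^3G$ with probability at least $1/2$.

### Step 5. Compare with the program

By Lemma 1, $\mathbb E\,|B\cap A_j|\le6ap\le1$. The tail bound (15) of Appendix B then gives $|B\cap A_j|\le b$ for all $j$, except with probability $m2^{-b}\le k^{-2}$. In this case $\mathbf 1_B/b\in P$. Also, Chebyshev's inequality gives $|B|\ge a/2$, except with probability at most $4/a\le4/b$.

For large $k$, the exceptional probabilities in Steps 3, 4 and 5 sum to less than one. Some $B$ therefore satisfies

$$\frac a{2b}\le h_P(\mathbf 1_B)\le Q\cdot V^B\le2CL^3G .$$

This proves (10) and Theorem 1. ∎

## EXTENSIONS

The proof uses (3) only for objectives with entries 0 or 1. It also applies to any system (4) with at most two nonzero entries per column.

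Negative read-out coefficients and constant terms may be allowed if the whole network is counted.

**COROLLARY.** *Suppose (2) is replaced by any affine map whose image $R$ lies in the nonnegative orthant. Then Theorem 1 holds, with a different constant, when $N$ is the total number of nodes and branches.*

Indeed, each $x_i$ is then a nonnegative affine function on the nonempty polyhedron $\{HX=Q,\ X\ge0\}$. By Farkas' lemma, it agrees there with an affine function whose coefficients and constant term are nonnegative. A similar step appears in [6]. The constant terms can be carried by a new variable $X_0$ with the equation $X_0=1$. The resulting system has $O(N)$ columns, and the proof above applies. ∎

In particular, for $r\ge\sqrt k$, any exact affine formulation of (6) by a capacitated network, with or without gains, has size $\exp\big(\Omega(k^{1/6}/\log^{1/3}k)\big)$.

A third end on each branch removes the obstruction. Make one copy of $x_i$ for each $j\in D_i$, equate consecutive copies, and use copy $j$ in constraint $j$. This is an exact formulation of (6) of polynomial size. Its columns have at most three nonzero entries, all equal to $\pm1$.

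## MODEL EXAMPLES

The following three networks prove Theorem 2.

**Separate bounds.** Give $x_i$ its own branch from a source to a sink, with gain 1 and capacity $1/\max_jW_{ji}$. Place no limit on the total flow. The resulting box contains $P$. It lies in $rP$ if each constraint has at most $r$ variables. This proves (a).

**One resource with diminishing returns.** The use of an axis-parallel ellipsoid here follows Goemans, Harvey, Iwata and Mirrokni [8].

Let $\tilde P$ consist of the vectors whose coordinatewise absolute value lies in $P$. By John's theorem [10], this symmetric convex body has a unique inscribed ellipsoid $\mathcal E$ of largest volume, and $\tilde P\subseteq\sqrt k\,\mathcal E$. Uniqueness makes $\mathcal E$ invariant under sign changes, so it has the form $\sum_i(x_i/\sigma_i)^2\le1$.

Let a source supply at most one unit. Join it to node $i$ by $k$ parallel branches, the $l$th having capacity $(2l-1)/k^2$ and gain $k/(2l-1)$. One further branch carries the flow $t_i$ from node $i$ to a sink.

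The attainable vectors $t$ are those in $[0,1]^k$ with $\sum_i\psi(t_i)\le1$, where $\psi$ interpolates $t^2$ linearly between multiples of $1/k$. Since

$$t^2\le\psi(t)\le t^2+\frac1{4k^2},$$

this set lies in the unit Euclidean ball and contains the nonnegative part of the ball of radius $1/2$. The read-out $x_i=2\sqrt k\,\sigma_it_i$ therefore gives $P\subseteq R\subseteq2\sqrt k\,P$. Absorbing the factor $2\sqrt k\,\sigma_i$ into the gains entering node $i$ makes the model direct. This proves (b).

**A list of points.** This is a simple form of the polynomial method used by Barvinok [2]. The homogeneous polynomials of degree $s$ on $P$ form a space of dimension

$$d=\binom{k+s-1}{s}\le\min\{k^s,(6k/s)^s\}.$$

The Kiefer–Wolfowitz theorem [11] provides a probability measure on $P$ for which $\max_Pf^2\le d\,\mathbb E f^2$ for every $f$ in this space. By Carathéodory's theorem, it can be supported on at most $d(d+1)/2+1\le d^2$ points $x^l$. Taking $f(x)=(c\cdot x)^s$ gives

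$$h_P(c)\le d^{1/(2s)}\max_l\,c\cdot x^l\qquad(c\ge0).$$

Use one parallel branch for each point, let these branches share one unit of flow, and set $\lambda_{il}=d^{1/(2s)}x_i^l$. The gap is $d^{1/(2s)}\le\sqrt{6k/s}$, which proves (c). ∎

Two questions remain. The polytope (6) is obtained by a random choice, and we have no explicit example. Also, the exponents $\varepsilon/3$ and $2\varepsilon$ in the number of branches needed for gap $k^{1/2-\varepsilon}$ do not match.

## APPENDIX A: CONSTRUCTION OF THE COMBINING RULE

Put

$$\eta=10^{-5},\qquad T=\lceil2\log(2n+1)\rceil,\qquad \Lambda=104\,T^2/\eta,\qquad \tau=\lceil\log n\rceil+6 .$$

Thus $b$, $T$ and $\tau$ are $O(L)$, and $\Lambda=O(L^2)$. Let $\rho(t)=\min\{1,\max\{0,t\}\}$.

### Votes of the variables

**1.** For $g\subseteq\{1,\dots,m\}$, define

$$\alpha_i(g)=\rho\Big(\frac{16\,|g\cap D_i|}{|D_i|}-1\Big).$$

**2.** Put $\gamma_j(g)=1$ for $j\in g$. For $j\notin g$, put

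$$\gamma_j(g)=\rho\Big(\sum_{i\in A_j}\alpha_i(g)-b\Big).$$

An index that could influence many votes is thereby counted in advance, whether or not it belongs to $g$.

**3.** The *vote* of variable $i$ is

$$q_i(g)=\rho\Big(\frac4{|D_i|}\sum_{j\in D_i}\gamma_j(g)-1\Big).$$

### The baseline

**4.** Let $Z$ be the set of all real multiples of the marked vectors $z$. Let $U$ be the set of vectors of norm one in $Z$, so that $|U|\le2n$.

Given an ordering of $U$, call $\zeta\in U$ a *record* of $\xi\in U$ if $\zeta$ is strictly closer to $\xi$ than is every point preceding $\zeta$. Fix an ordering in which each point has at most $T$ records. Lemma 3 shows that one exists.

**5.** Call an index $j$ *good* for $\xi\in U$ if

$$|\xi_j|\le8/\eta\quad\text{and}\quad|\xi_j-\zeta_j|\le(8T/\eta)\,\|\xi-\zeta\|\ \text{ for every record }\zeta\text{ of }\xi .$$

Let $Z_j$ consist of the origin and all positive multiples of points for which $j$ is good.

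**6.** Define

$$S'_j(y)=\inf_{z\in Z_j}\big(z_j+\Lambda\|y-z\|\big),\qquad S(y)=\tfrac12\big(S'(y)-S'(-y)\big).$$

### The rule

**7.** The *residual* of $y$ is the vector

$$w(y)=y-S(y)-2\Lambda\operatorname{dist}(y,Z)\,\mathbf 1 . \tag{13}$$

**8.** For $w\in\mathbb R^m$, write $\{w>\theta\}$ for the set $\{j:w_j>\theta\}$, and put

$$\Psi_B(w)=\int_0^\infty\min\Big\{\tau,\ \sum_{i\in B}q_i(\{w>\theta\})\Big\}\,d\theta . \tag{14}$$

**9.** Finally, put

$$F_B(y)=\Psi_B(w(y))+\frac{3\Lambda\tau}{m}\sum_jy_j,\qquad \Phi_B(y)=8\big(F_B(y)-F_B(-y)\big).$$

## APPENDIX B: PROOF OF THE PROPOSITION

Lemmas 1 and 2 concern the constraints and the votes. Lemmas 3 to 5 concern the baseline. Lemmas 6, 7 and 8 establish properties (i), (ii) and (iii).

We use the standard Chernoff bounds, including the following form for a binomial variable $Y$:

$$\Pr(Y\ge t)\le2^{-t}\qquad\text{if }t\ge6\,\mathbb EY. \tag{15}$$

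Call $g\subseteq\{1,\dots,m\}$ *thin* if $|g|\le\eta m$, and put

$$I(g)=\{i:\ |g\cap D_i|>|D_i|/16\}=\{i:\alpha_i(g)>0\}.$$

**LEMMA 1.** *For large $k$, the sets $A_j$ can be chosen so that:*

(a) *$|A_j|\le6a$, $\ pm/2\le|D_i|\le2pm$, and $|D_i\cap D_{i'}|\le2p^2m$ for $i\ne i'$;*

(b) *if $|I|\le1/p$, then at most $k$ indices $j$ have $|A_j\cap I|>b$;*

(c) *if $g$ is thin, then $|I(g)|\le1/p$.*

*Proof.* Since $a\ge b$, the first condition in (a) fails for some $j$ with probability at most $m2^{-b}\le k^{-2}$. Since $p^2m\ge k^4$, each of the other conditions in (a) fails with probability $\exp(-\Omega(k^4))$.

For a fixed $I$ in (b), the events $|A_j\cap I|>b$ are independent, and each has probability at most $2^{-b}$. The probability that at least $k$ of them occur is at most $(m2^{-b})^k\le k^{-2k}$. There are at most $2^k$ sets $I$. Thus (a) and (b) hold together with probability tending to one.

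We deduce (c) from (a). Suppose $|I(g)|>1/p$. Choose $I\subseteq I(g)$ with $1/p\le|I|\le2/p$, and put $n_j=|A_j\cap I|$. Then

$$\sum_{j\in g}n_j\ge\frac{|I|\,pm}{32}\ge\frac m{32},\qquad \sum_{j=1}^mn_j^2\le2pm|I|+2p^2m|I|^2\le12m .$$

The Cauchy–Schwarz inequality gives $|g|\ge m/12288>\eta m$. ∎

**LEMMA 2.** *The votes are nondecreasing in $g$ and vanish on the empty set. Also, $q_i(g)=1$ whenever $g$ contains at least half of $D_i$. For thin sets $g$ and $g'$:*

(a) *$q_i(g)>0$ implies $i\in I(g)$;*

(b) *$\sum_i|q_i(g)-q_i(g')|\le9b\,|g\triangle g'|/(pm)$;*

(c) *if $g\cap D_i=g'\cap D_i$, then $|q_i(g)-q_i(g')|\le|g\triangle g'|/(2m)$.*

*Proof.* The opening assertions follow from Steps 1 to 3 of Appendix A.

Let $g$ be thin. If $j\notin g$ and $\gamma_j(g)>0$, then $|A_j\cap I(g)|>b$. By Lemma 1(b) and (c), there are at most $k$ such indices. Consequently,

$$q_i(g)>0\quad\Longrightarrow\quad|g\cap D_i|>\tfrac14|D_i|-k\ge\tfrac18|D_i|+1. \tag{16}$$

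This proves (a).

Next suppose that $g'=g\cup\{j\}$ is thin, with $j\notin g$. Each $\alpha_i$ increases by at most $32/(pm)$. Among the numbers $\gamma_{j'}$ with $j'\ne j$, at most $k$ change, since a changed one has $j'\notin g'$ and $\gamma_{j'}(g')>0$. Each changes by at most $32k/(pm)$. Their total effect on any one vote is at most

$$\frac8{pm}\cdot\frac{32k^2}{pm}\le\frac{256}{k^2m}\le\frac1{km}. \tag{17}$$

The change in $\gamma_j$ itself matters only for those $i\in A_j$ with $q_i(g')>0$. It adds at most $8/(pm)$ to each such vote. By (16) applied to $g'$, each of these variables already has $\alpha_i(g)=1$. If there are at least $b+1$ of them, then $\gamma_j(g)=1$, and $\gamma_j$ does not change at all. In either case, the votes increase in total by at most

$$\frac{8b}{pm}+\frac1m\le\frac{9b}{pm}.$$

For general thin $g$ and $g'$, pass from $g\cap g'$ to each of them by adding one index at a time. All the intermediate sets are thin, and (b) follows. Under the hypothesis of (c), no added index lies in $D_i$. Only (17) then contributes to the change in $q_i$, and (c) follows. ∎

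**LEMMA 3.** *There is an ordering of $U$ in which each point has at most $T$ records. In such an ordering, any two distinct points $\xi,\xi'$ have a common record within distance $(2T+1)\|\xi-\xi'\|$ of both.*

*Proof.* Order $U$ uniformly at random. Fix $\xi$, and break ties in distance from $\xi$ in a fixed way; this can only add records. The events that the $l$th point is the nearest of the first $l$ are independent, with probabilities $1/l$. If $J$ is the number of records, then

$$\mathbb E\,2^J\le\prod_{l=1}^{|U|}(1+1/l)\le2n+1.$$

Hence $\Pr(J>T)\le1/(2n+1)$. A union bound over the at most $2n$ points proves the first assertion.

Now put $\delta=\|\xi-\xi'\|$. For $l=1,\dots,2T+1$, take the closed ball of radius $l\delta$, centered at $\xi$ for odd $l$ and at $\xi'$ for even $l$. Each ball contains the preceding one.

Let $\zeta^l$ be the earliest point of $U$ in ball $l$. It is a record of that ball's center. As $l$ increases, $\zeta^l$ can only move earlier in the ordering, and it takes at most $2T$ values. Thus $\zeta^l=\zeta^{l+1}$ for some $l$. This point is the required common record. ∎

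**LEMMA 4.** *The baseline satisfies $S(ty)=tS(y)$ for all real $t$, and*

$$|S_j(y)-S_j(y')|\le\Lambda\|y-y'\|\quad\text{for every }j.$$

*For each $z\in Z$, at most $\eta m/2$ indices have $S_j(z)\ne z_j$.*

*Proof.* By Markov's inequality, the fraction of indices that are not good for a given $\xi\in U$ is at most

$$\eta/8+T\cdot\eta/(8T)=\eta/4.$$

If $j$ is good for both $\xi$ and $\xi'$, comparison with their common record gives

$$|\xi_j-\xi'_j|\le\frac{16T(2T+1)}\eta\,\|\xi-\xi'\|\le\frac{48T^2}{\eta}\,\|\xi-\xi'\|.$$

Let $z=t\xi$ and $z'=t'\xi'$, with $t\ge t'\ge0$. Then $t-t'\le\|z-z'\|$, and so $t\|\xi-\xi'\|\le2\|z-z'\|$. It follows that

$$|z_j-z'_j|\le t\,|\xi_j-\xi'_j|+(t-t')\,|\xi'_j|\le\frac{96T^2+8}{\eta}\,\|z-z'\|\le\Lambda\|z-z'\|.$$

The $j$th coordinate is therefore $\Lambda$-Lipschitz on $Z_j$. Hence McShane's formula in Step 6 defines a finite $\Lambda$-Lipschitz function that agrees with this coordinate on $Z_j$. It is positively homogeneous because $Z_j$ is a cone.

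Passing from $S'$ to $S$ makes the map odd and preserves the Lipschitz bound. Finally, for $z=t\xi$ we have $S_j(z)=z_j$ whenever $j$ is good for both $\xi$ and $-\xi$. This excludes at most $\eta m/2$ indices. ∎

**LEMMA 5.** *For every $y$, the set $\{w(y)>0\}$ is thin. Each coordinate of $w(y)-y$ is a $3\Lambda$-Lipschitz function of $y$.*

*Proof.* The second assertion follows from (13) and Lemma 4.

For the first, let $z$ be a nearest point of $Z$ to $y$, at distance $\delta$. If $S_j(z)=z_j$ and $|y_j-z_j|\le\Lambda\delta$, then $y_j-S_j(y)\le2\Lambda\delta$, so $w_j(y)\le0$. The first condition fails for at most $\eta m/2$ indices. The second fails for at most $m/\Lambda\le\eta m/2$. ∎

**LEMMA 6.** *The rule has property (i).*

*Proof.* By (14), $\Psi_B$ is nondecreasing and positively homogeneous. Its integrand is at most $\tau$, so

$$\Psi_B(w+t\mathbf 1)\le\Psi_B(w)+\tau t\qquad(t\ge0). \tag{18}$$

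Let $y'\ge y$, and put $\delta=\|y'-y\|$. Lemma 5 gives $w(y')\ge w(y)-3\Lambda\delta\,\mathbf 1$. By (18), the first term of $F_B$ decreases by at most $3\Lambda\tau\delta$ in passing from $y$ to $y'$. The second term increases by exactly that amount. Thus $F_B$ is nondecreasing, and so is $\Phi_B$.

The map $w$ is positively homogeneous, and hence so is $\Phi_B$. Since $\Phi_B$ is odd, it is homogeneous for every real multiplier. ∎

**LEMMA 7.** *The rule has property (ii).*

*Proof.* Put $g_\theta=\{w(y)>\theta\}$ and $g'_\theta=\{w(y')>\theta\}$. By Lemma 5, these sets are thin for $\theta\ge0$. Truncation at $\tau$ does not increase differences. Lemma 2(b) therefore gives

$$\begin{aligned}
\mathbb E\,|\Psi_B(w(y))-\Psi_B(w(y'))|
&\le p\int_0^\infty\sum_i|q_i(g_\theta)-q_i(g'_\theta)|\,d\theta\\
&\le\frac{9b}m\int_0^\infty|g_\theta\triangle g'_\theta|\,d\theta\\
&\le9b\,\|w(y)-w(y')\| .
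\end{aligned}$$

By Lemma 5, $\|w(y)-w(y')\|\le(1+3\Lambda)\|y-y'\|$. The expected Lipschitz constant of $\Phi_B$ is thus at most

$$16\,[\,9b(1+3\Lambda)+3\Lambda\tau\,]=O(L^3).\qquad∎$$

**LEMMA 8.** *If $c_0$ is small enough, the rule has property (iii).*

*Proof.* Fix a marked pair $(z,i)$. Since $\Phi_B$ is odd, the increment in (iii) is unchanged when $z$ is replaced by $-z$. On $Z$, the residual $w(z)=z-S(z)$ is also odd. We may therefore assume that $w_j(z)\ge0$ for at least half of the indices $j\in D_i$. Put

$$w=w(z),\qquad w^*=w+\tfrac12\mathbf 1_{D_i},\qquad g^*=\{j:w_j\ne0\}\cup D_i .$$

By Lemmas 1 and 4, $|g^*|\le\eta m/2+2pm\le\eta m$. Thus $g^*$ is thin. It contains $\{w>\theta\}$ and $\{w^*>\theta\}$ for every $\theta\ge0$.

We first estimate the vote of $i$. For $0\le\theta<1/2$, the set $\{w^*>\theta\}$ contains at least half of $D_i$, so the vote there is 1.

For $\theta\ge0$, the sets $\{w^*>\theta+\frac12\}$ and $\{w>\theta\}$ agree on $D_i$. Any other index belongs to their symmetric difference only for an interval of $\theta$ of length at most $1/2$. Lemma 2(c) now gives

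$$\int_0^\infty q_i(\{w^*>\theta\})\,d\theta\ \ge\ \frac12+\int_0^\infty q_i(\{w>\theta\})\,d\theta-\frac14. \tag{19}$$

Next, Lemma 1(c) gives $\mathbb E\,|B\cap I(g^*)|\le1$. By (15),

$$|B\cap I(g^*)|\le\tau, \tag{20}$$

except with probability at most $2^{-\tau}\le1/(64n)$. With probability at least $63/64$, therefore, (20) holds for all marked pairs at once.

Assume (20), and let $i\in B$. By Lemma 2(a), the truncation in (14) has no effect on subsets of $g^*$. No vote decreases in passing from $w$ to $w^*$. Thus (19) gives

$$\Psi_B(w^*)\ge\Psi_B(w)+\tfrac14.$$

Since $\|\frac12\mathbf 1_{D_i}\|\le p$, Lemma 5 gives $w(z+\frac12\mathbf 1_{D_i})\ge w^*-3\Lambda p\,\mathbf 1$. By (18),

$$F_B\big(z+\tfrac12\mathbf 1_{D_i}\big)-F_B(z)\ \ge\ \tfrac14-3\Lambda\tau p\ \ge\ \tfrac18 .$$

The last inequality holds for a small enough absolute constant $c_0$, because $\Lambda\tau=O(L^3)$ and $pL^3\le c_0$.

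Both $F_B(y)$ and $-F_B(-y)$ are nondecreasing. The increment of $\Phi_B$ over the whole segment from $z-\frac12\mathbf 1_{D_i}$ to $z+\frac12\mathbf 1_{D_i}$ is therefore at least $8\cdot\frac18=1$. This proves the lemma and the Proposition. ∎
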